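# The exact price of service outages in online resource allocation under a Slater condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many service outages an online resource allocator must accept to reach a given dynamic regret. Costs and constraints are adversarial, convex and Lipschitz on a bounded set in $\mathbb R^d$, and an unknown allocation satisfies all $M$ constraints with a known margin $\epsilon$. In normalized units, suppose that regret $r$ is required over $T$ slots against benchmarks of path length $V$, and put $U=T/(\epsilon r)$. For $d\ge2$, $\epsilon\le1/8$ and $51\sqrt{T(1+V)}\le r\le T/256$, the minimax outage fit is**
$$\Theta\Big(M\min\big\{T,\ d\log(1+U^2/d)+\min\{\sqrt d,U\}\,UV\big\}\Big),$$
**with absolute constants. The algorithm also combines dimension-free $O(\sqrt T)$ static regret with $O(d\log(T/\epsilon))$ outage slots. It is deterministic and uses first-order feedback, but we do not claim a polynomial running time. The lower bound covers randomized algorithms with full information.**

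***Index Terms*—Online convex optimization, outage fit, dynamic regret, resource allocation.**

## I. Introduction

An edge computing operator reserves bandwidth, power and processing capacity before demands are known. A generous reservation is expensive, while one that falls short, however slightly, interrupts the service. Online Convex Optimization (OCO) with time-varying constraints models this situation without statistical assumptions.

Most work on this model bounds the regret together with the *fit*, the total size of the constraint violations. Sinha and Vaze [2] obtain $O(\sqrt T)$ static regret and $\tilde O(\sqrt T)$ fit. In [3] they obtain $\tilde O(\sqrt{dT}+T^\beta)$ regret and $\tilde O(dT^{1-\beta})$ fit. Sarkar and Chakrabartty [4] give $O(\sqrt T)$ for both, with polynomial dependence on $d$. Balasundaram et al. [5] reduce the fit to $O(T^{1/3})$ in the plane. Supantha and Sinha [6] achieve optimal dynamic regret with fit $O(\sqrt{T(1+V)})$, where $V$ is the path length of the per-slot minimizers. None of these results needs a Slater condition, but a small fit still allows a violation in every slot. Violations can be avoided entirely under stronger assumptions, such as a fixed constraint with a known strictly feasible point [7], or slowly changing constraints [8].

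Chouayakh and Destounis [1] proposed counting the violations, and called the count *outage fit*. Under a Slater condition with margin of order $T^{-1/4}$, their main theorem states
$$\mathrm{Reg}_s^T=O(T^{3/4}),\quad \mathrm{Reg}_d^T=O(T^{3/4}(1+V)),\quad \mathrm{OutageFit}^T=O(T^{7/8}),\quad \mathrm{Fit}^T=O(T^{5/8}).$$
They tighten the constraints and bound the fit of the tightened problem. The same device can be applied to later algorithms. At static regret $r$ it turns a fit bound $F$ into $O(FT/(\epsilon r))$ outages. For $r=\sqrt T$ and constant $\epsilon$, this gives $O(T^{5/6})$ from [5] and nothing sublinear from [2]–[4].

The present paper bounds the outages directly. Its contributions are:

1) We give an algorithm whose regret is $O(\sqrt{T(1+P)}+A+BP)$ against every feasible sequence of path length $P$, for any chosen $A\in[\sqrt T,T]$ and $B>0$. Its outage bound does not depend on $P$ (Theorem 1). All four rates of [1] improve simultaneously, in fixed dimension at the margin of [1], and in every dimension at constant margin.
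2) We prove a lower bound (Theorem 2) that matches up to an absolute constant in the range given in the abstract. We know of no earlier matching bounds for dynamic regret and outage fit.

Several ingredients are known. The lifting to a cone comes from approachability [9]. Cutting at a centroid is the classical center-of-gravity method, used for online problems in [10], and Hazan et al. [11] combine continuous exponential weights with cuts through the mean. Spreading weights to follow a moving target goes back to [12]. Our ensemble of gradient learners follows [13], with optimistic steps as in [14].

We add three things to these. A fixed multiple of the Slater point, added in the cone, gives every benchmark a constant margin. A smoothed cut makes benchmark movement cost only $O(\sqrt d)$ per unit length. Finally, a convex program makes the cutting method and the gradient learners agree on one decision.

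## II. System Model and Problem Formulation

### A. Model components

In slot $t=1,\dots,T$, with $T\ge2$, the controller selects an allocation $x^t$ in a known compact convex set $\Omega\subset\mathbb R^d$. In the network of [1], $x^t$ lists task flows and transmission powers, and $\Omega$ encodes capacity limits and flow conservation. We use no further structure.

### B. Costs and constraints

After the decision, the adversary fixes a convex cost $f^t$ and convex constraints $g^t_1,\dots,g^t_M$. We choose units so that $0\in\Omega$, the Euclidean diameter of $\Omega$ is at most $1$, and each function has a subgradient of norm at most $1$ at every point of $\Omega$. All subgradients below are of this kind. For diameter $R$ and gradient bound $G$, lengths are measured in units of $R$ and function values in units of $GR$.

**Assumption 1** (Slater condition). *There is $s\in\Omega$ with $g_i^t(s)\le-\epsilon$ for all $i,t$. The controller knows $\epsilon\in(0,1]$ but not $s$.*

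This is the assumption of [1], with a non-strict inequality.

## III. Design Objectives

A sequence $u=(u^1,\dots,u^T)$ in $\Omega$ is *feasible* if $g_i^t(u^t)\le0$ for all $i,t$. Write
$$\mathrm{Reg}^T(u)=\sum_{t=1}^T\big(f^t(x^t)-f^t(u^t)\big),\qquad P(u)=\sum_{t=2}^T\|u^t-u^{t-1}\|.$$

- **Static regret:** $\mathrm{Reg}_s^T$ is the maximum of $\mathrm{Reg}^T(u)$ over constant feasible sequences.
- **Dynamic regret:** $\mathrm{Reg}_d^T=\mathrm{Reg}^T(x_*)$, where $x_*^t$ minimizes $f^t$ under the constraints of slot $t$. Any choice of minimizers may be used in $V=P(x_*)$, which is twice the variation used in [1].
- **Fit:** $\mathrm{Fit}^T=\sum_{t,i}[g_i^t(x^t)]^+$.

**Definition 1** (Outage fit [1]). $\mathrm{OutageFit}^T=\sum_{t,i}\mathbb 1\{g_i^t(x^t)\ge0\}$.

Slot $t$ is an *outage slot* if $g_i^t(x^t)\ge0$ for some $i$. Let $N$ be the number of such slots. Since $g_i^t(x^t)\le g_i^t(s)+1\le1$,
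$$\mathrm{Fit}^T\le\mathrm{OutageFit}^T\le MN.\tag{1}$$

## IV. Online Algorithm

Fix $A\in[\sqrt T,T]$ and $B\in(0,\infty]$. The algorithm uses the parameters of Table I.

| Symbol | Value | Role |
|---|---|---|
| $n$ | $d+1$ | lifted dimension |
| $\kappa$ | $10/\epsilon$ | weight of the Slater point |
| $\eta$ | $\kappa T/A$ | weight of the benchmark |
| $D$ | $4\eta$ | diameter bound |
| $L$ | $6\sqrt n$ | slope limit |
| $H$ | $n\log(1+D^2/n)+1$ | initial potential |
| $\Lambda$ | $12\min\{\sqrt n,D\}$ | cost of movement |
| $\sigma$ | $\max\{H/(\kappa T),\Lambda/B\}$ | scale of the costs |
| $\gamma$ | $\sqrt2\,\sigma$ | lifted gradient bound |

Table I: Parameters

### A. Lifting

Define the compact convex set
$$K=\{\tau(x,1):x\in\Omega,\ \kappa\le\tau\le\kappa+\eta\}\subset\mathbb R^n.$$
As $\kappa\le\eta$, its diameter is at most $\sqrt2\eta+\kappa+\eta\le D$. The algorithm computes $w^t=\tau^t(x^t,1)\in K$ and allocates $x^t$. In slot $t$, a vector $a\in\mathbb R^d$ is lifted to $\tilde a=(a,-\langle a,x^t\rangle)$. Then
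$$\|\tilde a\|\le\sqrt2\|a\|,\qquad\langle\tilde a,(x,1)\rangle=\langle a,x-x^t\rangle,\qquad\langle\tilde a,w^t\rangle=0.\tag{2}$$

### B. A potential that pays for outages

We use three standard facts on log-concave functions; see [15].

- **(F1)** If $\phi:\mathbb R^n\to\mathbb R$ is convex and $e^{-\phi}$ is integrable, then $\phi(w)\ge c_1\|w\|-c_2$ for some $c_1>0$ and $c_2$.
- **(F2)** Marginals of log-concave functions are log-concave (Prékopa).
- **(F3)** A closed halfspace containing the mean of a log-concave density has probability at least $1/e$ (Grünbaum).

Call $\phi:\mathbb R^n\to\mathbb R$ a *potential* if $\int e^{-\phi}=1$ and both $\phi$ and $\frac12\|w\|^2-\phi(w)$ are convex. These two convexity conditions imply that $\phi$ has a $1$-Lipschitz gradient. The *mean* of $\phi$ is the mean of the density $e^{-\phi}$.

By (F1), a potential has a minimizer $w_*$. Integrating the bound $\phi(w)\le\phi(w_*)+\frac12\|w-w_*\|^2$ gives $1\ge e^{-\phi(w_*)}(2\pi)^{n/2}$. Hence
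$$\phi\ge\tfrac n2\log(2\pi)\quad\text{everywhere}.\tag{3}$$

The first operation limits the slope of a potential $\chi$:
$$\psi(w)=\min_z\{\chi(z)+L\|w-z\|\},\qquad\mathrm{Clip}(\chi)=\psi+\log\int e^{-\psi}.$$

**Lemma 1.** *$\mathrm{Clip}(\chi)$ is an $L$-Lipschitz potential, and $\mathrm{Clip}(\chi)\le\chi+\log\frac{36}{35}$.*

*Proof.* The function $\psi$ is convex, $L$-Lipschitz and at most $\chi$. By (F1), $\psi(w)\ge\min\{c_1,L\}\|w\|-c_2$, so $Z=\int e^{-\psi}$ is finite. Moreover,
$$\psi(w)-\tfrac12\|w\|^2=\inf_y\{\chi(w-y)-\tfrac12\|w\|^2+L\|y\|\}$$
is an infimum of concave functions, hence concave. Thus $\mathrm{Clip}(\chi)$ is a potential, and it remains to show $Z\le36/35$.

The field $e^{-\psi}\nabla\psi$ is locally Lipschitz and decays exponentially, and $0\le\Delta\psi\le n$ almost everywhere. The divergence theorem on growing balls gives
$$\int\|\nabla\psi\|^2e^{-\psi}=\int(\Delta\psi)e^{-\psi}\le nZ.$$
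If $\psi(w)<\chi(w)$, the minimizing $z$ differs from $w$, and $\psi(z)\le\chi(z)=\psi(w)-L\|w-z\|$. Convexity then forces $\|\nabla\psi(w)\|\ge L$. By Markov's inequality, the set $\{\psi<\chi\}$ contributes at most $nZ/L^2=Z/36$ to $Z$. Its complement contributes at most $\int e^{-\chi}=1$. So $Z\le1+Z/36$. □

The second operation responds to an outage. Given a potential $\phi$ and a unit vector $\nu$, it smooths along $\nu$ alone and then penalizes one side. With $\xi\sim\mathcal N(0,1/4)$, let
$$\phi^\circ(w)=-\log\mathbb E\,e^{-\phi(w+\xi\nu)},\qquad\chi(w)=\phi^\circ(w)+\tfrac1{10}\big([\langle\nu,w\rangle+7]^+\big)^2+\log Z,$$
where $Z$ is chosen so that $\int e^{-\chi}=1$. Set $\mathrm{Cut}(\phi,\nu)=\mathrm{Clip}(\chi)$.

**Lemma 2.** *$\mathrm{Cut}(\phi,\nu)$ is an $L$-Lipschitz potential. If $\nu$ is orthogonal to the mean of $\phi$, then*
$$\mathrm{Cut}(\phi,\nu)(v)\le\phi(v)-\tfrac14\qquad\text{whenever }\langle\nu,v\rangle\le-7.\tag{4}$$

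*Proof.* The density $e^{-\phi^\circ}$ is positive and bounded, has the same mean as $e^{-\phi}$, and is log-concave by (F2). Hence $\chi$ is convex.

Write $\phi(w)=\frac12\|w\|^2-k(w)$ with $k$ convex, and put $a=\langle\nu,w\rangle$. Completing the square in $\xi$ gives
$$\tfrac12\|w\|^2-\tfrac{a^2}{10}-\phi^\circ(w)=\text{const}+\log\int_{\mathbb R}\exp\Big(-\tfrac52\zeta^2+k\big(w+(\zeta-\tfrac a5)\nu\big)\Big)d\zeta.$$
The exponent is convex in $w$ for each $\zeta$, so the right side is convex by Hölder's inequality. The function $a^2-([a+7]^+)^2$ is convex too. Adding one tenth of it shows that $\frac12\|w\|^2-\chi$ is convex. Thus $\chi$ is a potential, and Lemma 1 applies.

Jensen's inequality and smoothness give $\phi^\circ(v)\le\mathbb E\,\phi(v+\xi\nu)\le\phi(v)+\frac18$. By (F3), the halfspace $\langle\nu,w\rangle\ge0$ has mass at least $1/e$ under $e^{-\phi^\circ}$. The penalty there is at least $4.9$, so
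$$Z\le1-e^{-1}(1-e^{-4.9})\le2/3.$$
The penalty vanishes at $v$. The total change at $v$ is therefore at most $\frac18+\log\frac23+\log\frac{36}{35}<-\frac14$. □

When the dimension is very large, a perceptron step replaces this operation. Fix $w^0\in K$ and distinguish two modes.

- **Mode I ($D^2>n$).** The initial potential $\phi^1$ is the Clip of the potential of $\mathcal N(w^0,(1+D^2/n)I)$. Cut is as above.
- **Mode II ($D^2\le n$).** The initial potential $\phi^1$ is that of $\mathcal N(w^0,I)$. All densities will have the form $\mathcal N(c,I)$, and Cut replaces $c$ by $c-\nu$.

Inequality (4) also holds in Mode II, since the change at $v$ is $\langle\nu,v-c\rangle+\frac12\le-6.5$. In both modes,
$$\phi^1(v)\le\tfrac n2\log(2\pi)+H\qquad(v\in K).\tag{5}$$
To see this, put $y=D^2/n$. In Mode I the excess over $\frac n2\log(2\pi)$ is at most $\frac n2\frac y{1+y}+\frac n2\log(1+y)+\log\frac{36}{35}\le H$. In Mode II it is at most $ny/2\le n\log(1+y)$, because $y\le1$.

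### C. Coupling with gradient learners

The costs are handled by learners $j=0,\dots,\lceil\log_2T\rceil$ with step sizes $\alpha_j=2^jD/(\gamma\sqrt T)$. Learner $j$ holds a point $z_j^t\in K$ and a probability weight $\pi_j^t$. Let $\beta=1/(\gamma D\sqrt T)$. For a price vector $\theta\in\mathbb R^n$, define
$$e_j^t(\theta)=\min_{w\in K}\Big\{\langle\theta,w\rangle+\frac{\|w-z_j^t\|^2}{2\alpha_j}\Big\},\qquad\Psi^t(\theta)=\log\int e^{\langle\theta,w\rangle-\phi^t(w)}dw.$$
The price in slot $t$ solves the convex program
$$\theta^t\in\arg\min_\theta\Big\{\Psi^t(\theta)+\frac1\beta\log\sum_j\pi_j^te^{-\beta e_j^t(\theta)}\Big\}.\tag{6}$$
With $\mathcal P_K$ the Euclidean projection and $q^t$ normalized to sum to one, set
$$w_j^t=\mathcal P_K(z_j^t-\alpha_j\theta^t),\qquad q_j^t\propto\pi_j^te^{-\beta e_j^t(\theta^t)},\qquad w^t=\sum_jq_j^tw_j^t,\tag{7}$$
$$\bar\phi^t(w)=\phi^t(w)-\langle\theta^t,w\rangle+\Psi^t(\theta^t).\tag{8}$$

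**Lemma 3.** *If $\phi^t$ is a potential, then (6) has a solution, $\bar\phi^t$ is a potential with mean $w^t$, and*
$$\bar\phi^t(v)\le\phi^t(v)+\langle\theta^t,w^t-v\rangle\qquad\text{for all }v.\tag{9}$$

*Proof.* The function $e_j^t$ is concave and differentiable, and its gradient is the unique minimizer $\mathcal P_K(z_j^t-\alpha_j\theta)$. The second term of (6) is therefore convex, differentiable and Lipschitz.

The function $\Psi^t$ is convex, lower semicontinuous by Fatou's lemma, and zero at the origin. For any $\rho>0$, integrating over the unit ball centered at $(\rho+1)\theta/\|\theta\|$ gives $\Psi^t(\theta)\ge\rho\|\theta\|-C_\rho$. So (6) has a minimizer.

By (F1) applied to $\bar\phi^t$, the function $\Psi^t$ is finite near $\theta^t$. It is thus differentiable there, with gradient equal to the mean of $\bar\phi^t$. The first-order condition of (6) reads $\nabla\Psi^t(\theta^t)=w^t$. Finally, convexity gives $0=\Psi^t(0)\ge\Psi^t(\theta^t)-\langle\theta^t,w^t\rangle$, which proves (9). □

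After the decision, let $a^t$ be a subgradient of $f^t$ at $x^t$, put $\ell^t=\sigma\tilde a^t$, and update
$$z_j^{t+1}=\mathcal P_K(w_j^t-\alpha_j\ell^t),\qquad\pi_j^{t+1}\propto q_j^te^{-\beta\langle\ell^t,w_j^t\rangle}.\tag{10}$$

---
**Algorithm 1** Online allocation with smoothed cuts

1: **Inputs:** $T,\epsilon,A,B$.
2: Initialize $\phi^1$ according to the mode, $z_j^1=w^0$ and $\pi_j^1\propto2^{-j}$.
3: **for** $t=1,\dots,T$ **do**
4: &emsp;Compute $w^t=\tau^t(x^t,1)$ and $\bar\phi^t$ from (6)–(8). Allocate $x^t$.
5: &emsp;Observe $a^t$ and apply (10).
6: &emsp;**if** $g_i^t(x^t)\ge0$ for some $i$, take a subgradient $b^t$ of that constraint at $x^t$, and set $\nu^t=\tilde b^t/\|\tilde b^t\|$ and $\phi^{t+1}=\mathrm{Cut}(\bar\phi^t,\nu^t)$.
7: &emsp;**else** set $\phi^{t+1}=\bar\phi^t$.
8: **end for**

---

Assumption 1 ensures that $b^t\ne0$ in line 6.

### D. Performance guarantees

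The prices $\theta^t$ may be large. However, the learners see each price before acting, so its size does not enter their regret.

**Lemma 4.** *For every sequence $v$ in $K$, with $S=\sqrt{1+2P(v)/D}$,*
$$\sum_t\langle\theta^t+\ell^t,w^t-v^t\rangle\le3\gamma D\sqrt T\,S.\tag{11}$$

*Proof.* Note that $\|\ell^t\|\le\gamma$ by (2). Put $c_j^t=e_j^t(\theta^t)+\langle\ell^t,w_j^t\rangle$. Strong convexity in the definition of $e_j^t$, and nonexpansiveness of the projection in (10), give respectively
$$e_j^t(\theta^t)-\langle\theta^t,v^t\rangle\le\frac{\|v^t-z_j^t\|^2-\|v^t-w_j^t\|^2}{2\alpha_j},$$
$$\langle\ell^t,w_j^t-v^t\rangle\le\frac{\|v^t-w_j^t\|^2-\|v^t-z_j^{t+1}\|^2}{2\alpha_j}+\frac{\alpha_j\gamma^2}2.$$
Add these and sum over $t$, using $\|v^t-z\|^2-\|v^{t-1}-z\|^2\le2D\|v^t-v^{t-1}\|$ for $z\in K$:
$$\sum_t\big(c_j^t-\langle\theta^t+\ell^t,v^t\rangle\big)\le\frac{D^2S^2}{2\alpha_j}+\frac{\alpha_j\gamma^2T}2.\tag{12}$$

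Let $Y_t=\sum_j\pi_j^te^{-\beta e_j^t(\theta^t)}$ and $Y_t'=\sum_jq_j^te^{-\beta\langle\ell^t,w_j^t\rangle}$. Then
$$-\tfrac1\beta\log Y_t=\sum_jq_j^te_j^t(\theta^t)+\tfrac1\beta\mathrm{KL}(q^t\|\pi^t)\ge\langle\theta^t,w^t\rangle.$$
Hoeffding's lemma gives $-\frac1\beta\log Y_t'\ge\langle\ell^t,w^t\rangle-\beta\gamma^2D^2/8$. Since $\pi_j^{T+1}\le1$, we also have $\prod_tY_tY_t'\ge\pi_j^1\exp(-\beta\sum_tc_j^t)$, where $\pi_j^1\ge2^{-j-1}$. Consequently,
$$\sum_t\big(\langle\theta^t+\ell^t,w^t\rangle-c_j^t\big)\le\gamma D\sqrt T\big((j+1)\log2+\tfrac18\big).\tag{13}$$

As $1\le S\le\sqrt{2T-1}\le T$, some learner has $2^j\le S<2^{j+1}$. For that learner, the right sides of (12) and (13) are at most $\frac32S\gamma D\sqrt T$ and $(S+\frac18)\gamma D\sqrt T$. Their sum gives (11). □

**Theorem 1.** *In the model of Section II, suppose that Assumption 1 holds. Let $A\in[\sqrt T,T]$, $B\in(0,\infty]$ and $U=T/(\epsilon A)$. For all feasible sequences $u$ simultaneously, Algorithm 1 satisfies*
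$$\boxed{\mathrm{Reg}^T(u)\le17\sqrt{T(1+P(u))}+2A+B\,P(u)}$$
*with the convention $\infty\cdot0=0$. Moreover, for an absolute constant $C$,*
$$\boxed{\mathrm{Fit}^T\le\mathrm{OutageFit}^T\le CM\Big(d\log\big(1+\tfrac{U^2}d\big)+\min\{\sqrt d,U\}\frac T{\epsilon B}\Big).}$$
*Both bounds hold for every realized sequence, so the adversary may be adaptive.*

*Proof.* We first check that every $\phi^t$ is $\Lambda$-Lipschitz on $K$. In Mode I, $\phi^t$ is the latest output of Clip plus an affine function. Its gradient vanishes at its minimizer, so the affine part has slope at most $L$. Hence $\phi^t$ is Lipschitz with constant $2L=\Lambda$. In Mode II, (8) preserves the form $\mathcal N(c,I)$ and moves $c$ to $w^t\in K$, by Lemma 3. The center of $\phi^t$ is thus within distance $1$ of $K$, and the slope on $K$ is at most $D+1\le\Lambda$.

Fix a feasible $u$ and $\lambda\in\{0,\eta\}$, and define
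$$v^t=\lambda(u^t,1)+\kappa(s,1)\in K,\qquad\text{so that}\qquad P(v)=\lambda P(u).$$
In an outage slot, convexity of the violated constraint gives $\langle b^t,u^t-x^t\rangle\le0$ and $\langle b^t,s-x^t\rangle\le-\epsilon$. By (2),
$$\langle\nu^t,w^t\rangle=0,\qquad\langle\nu^t,v^t\rangle\le-\kappa\epsilon/\sqrt2<-7.$$
So (4) applies to $\bar\phi^t$. Together with (9), this gives in every slot
$$\phi^{t+1}(v^t)\le\phi^t(v^t)+\langle\theta^t,w^t-v^t\rangle-\tfrac14\mathbb 1\{t\text{ is an outage slot}\}.$$
Sum over $t$, using the Lipschitz bound to pass from $v^t$ to $v^{t+1}$, and (5) and (3) at the two ends:
$$\frac N4\le H+\Lambda\lambda P(u)+\sum_t\langle\theta^t,w^t-v^t\rangle.\tag{14}$$

By (2) and convexity of $f^t$,
$$\langle\ell^t,w^t-v^t\rangle=\sigma\lambda\langle a^t,x^t-u^t\rangle+\sigma\kappa\langle a^t,x^t-s\rangle\ge\sigma\lambda\big(f^t(x^t)-f^t(u^t)\big)-\sigma\kappa.$$
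Adding (11) and (14) cancels the prices. Since $3\gamma D\le17\sigma\eta$ and $H\le\sigma\kappa T$, we obtain
$$\frac N4+\sigma\lambda\,\mathrm{Reg}^T(u)\le2\sigma\kappa T+\Lambda\lambda P(u)+17\sigma\eta\sqrt{T\big(1+\tfrac\lambda\eta P(u)\big)}.\tag{15}$$

For the regret bound, take $\lambda=\eta$ and divide by $\sigma\eta$, using $\kappa T/\eta=A$ and $\Lambda/\sigma\le B$.

For the outage bound, take $\lambda=0$. As $A\ge\sqrt T$, we have $\eta\sqrt T\le\kappa T$, so
$$N\le76\,\sigma\kappa T=76\max\Big\{H,\frac{10\Lambda T}{\epsilon B}\Big\}.$$
Finally, $D=40U$, $U\ge1$ and $d\le n\le2d$. Hence $H=O(d\log(1+U^2/d))$ and $\Lambda=O(\min\{\sqrt d,U\})$, and (1) completes the proof. □

Table II lists some tunings, with $M$ fixed. The row for arbitrary $d$ uses $d\log(1+U^2/d)\le U^2$.

| Setting | $(A,B)$ | $\mathrm{Reg}_s^T$ | $\mathrm{Reg}_d^T$ | Outage fit | Fit |
|---|---|---|---|---|---|
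| Stated in [1] | | $T^{3/4}$ | $T^{3/4}(1+V)$ | $T^{7/8}$ | $T^{5/8}$ |
| Fixed $d$, $\epsilon=T^{-1/4}$ | $(T^{1/2},T^{2/3})$ | $T^{1/2}$ | $T^{1/2}+T^{2/3}V$ | $T^{7/12}$ | $T^{7/12}$ |
| Fixed $d$ and $\epsilon$ | $(T^{1/2},T^{1/2})$ | $T^{1/2}$ | $T^{1/2}(1+V)$ | $T^{1/2}$ | $T^{1/2}$ |
| Any $d$, fixed $\epsilon$ | $(T^{7/10},T^{7/10})$ | $T^{7/10}$ | $T^{7/10}(1+V)$ | $T^{3/5}$ | $T^{3/5}$ |
| Static benchmark | $(T^{1/2},\infty)$ | $T^{1/2}$ | no claim | $d\log(T/\epsilon)$ | $d\log(T/\epsilon)$ |

Table II: Orders of the guarantees

## V. Lower Bound

Both terms of the outage bound are necessary, even when the cost is a known linear function.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $0<\epsilon\le1/8$, $0<r\le T/256$, $V\ge0$ and $U=T/(\epsilon r)$. There is a finite family of instances of Section II, each satisfying Assumption 1 and having per-slot minimizers of path length at most $V$, such that every algorithm with $\mathbb E\,\mathrm{Reg}_d^T\le r$ on all of them has, on one of them,*
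$$\mathbb E\,\mathrm{OutageFit}^T\ge cM\min\Big\{T,\ d\log\big(1+\tfrac{U^2}d\big)+\min\{\sqrt d,U\}\,UV\Big\}.\tag{16}$$
*The algorithm may be randomized and may observe all functions in full after each decision.*

*Proof.* Let
$$\Omega=\{(h,y)\in\mathbb R\times\mathbb R^{d-1}:0\le h\le\tfrac12,\ \|y\|\le\tfrac14\},\qquad f^t(h,y)=h.$$
The coordinate $h$ represents spare capacity. Put
$$\delta=\frac{16r}T,\qquad\rho=8\epsilon\delta=\frac{128}U\le\frac\epsilon2,\qquad W=\frac1{16\rho^2}=\frac{U^2}{512^2}\ge16.$$
The $M$ constraints of a slot coincide. In an *idle* slot they equal $-1$. In a *test* slot they equal
$$g(h,y)=\tfrac12\big(\rho'-\xi(y_i-\mu)\big)-4\epsilon h.\tag{17}$$
Here $i$, $\mu$ and $\rho'\ge\rho$ are determined by the earlier tests, and $\xi$ is a fresh uniform sign. The gradient has norm at most $\sqrt{1/4+16\epsilon^2}<1$. Any decision with $h<\delta$ violates (17) with probability at least $1/2$. In both constructions below, every slot has a feasible point with $h=0$, so $\mathrm{Reg}_d^T=\sum_th^t$.

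*Step 1: $k\le T$ tests force $k/4$ outage slots in expectation.* Take $k$ consecutive blocks of length $l=\lfloor T/k\rfloor\ge T/(2k)$. Place one test in each block, at an independent uniform position. All other slots are idle.

Fix a block, and condition on the algorithm's random seed and on the earlier blocks. Let $h_1,\dots,h_l$ be the values the algorithm would play if the whole block were idle. It actually plays $h_j$ whenever the test is at position $j$ or later. Let $p$ be the fraction of indices with $h_j\ge\delta$. The conditional outage probability is at least $(1-p)/2$, and the conditional expected cost of the block is at least
$$\delta\sum_{j:\,h_j\ge\delta}\frac{l-j+1}l\ge\frac{\delta lp^2}2.$$
Let $\bar p$ be the average of $\mathbb E\,p$ over the blocks. Jensen's inequality gives $r\ge\delta kl\bar p^2/2\ge4r\bar p^2$, so $\bar p\le1/2$. Thus $\mathbb E\,N\ge k/4$, and some fixed instance attains this bound.

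It remains to construct long admissible sequences of tests. If a sequence has more than $T$ tests, we use its first $T$.

*Step 2: a static benchmark.* Let $m=\min\{d-1,\lfloor W/9\rfloor\}\ge1$ and $Q=\lfloor\log_9(W/m)\rfloor\ge1$. For each coordinate $i\le m$, run tests $q=1,\dots,Q$ with signs $\xi_{i,q}$ and
$$\rho'=\rho_q:=3^{Q-q}\rho,\qquad\mu=\mu_{i,q}:=2\sum_{q'<q}\xi_{i,q'}\rho_{q'}.$$
Set $y_i^*=2\sum_{q\le Q}\xi_{i,q}\rho_q$ for $i\le m$, and $y_i^*=0$ otherwise. Then $\|y^*\|\le\sqrt m\,3^Q\rho\le\rho\sqrt W=1/4$, and
$$\xi_{i,q}(y_i^*-\mu_{i,q})\ge2\rho_q-2\sum_{q'>q}\rho_{q'}\ge\rho_q.$$
So $(0,y^*)$ is a minimizer in every slot, and $(\frac12,y^*)$ has margin at least $2\epsilon$.

The number of tests is $mQ=\Omega(d\log(1+U^2/d))$. Indeed, if $m=\lfloor W/9\rfloor$, then $m\ge W/18$, while $d\log(1+U^2/d)\le U^2=512^2W$. Otherwise $m=d-1\ge d/2$. In that case $Q\ge\frac12\log_9(W/m)$, and $1+U^2/d\le(W/m)^7$ because $W/m\ge9$.

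*Step 3: a moving benchmark.* Now let $m=\min\{d-1,\lfloor W\rfloor\}$, so that $\sqrt m=\Omega(\min\{\sqrt d,U\})$. Use $E=1+\lfloor V/(2\rho\sqrt m)\rfloor$ epochs. Epoch $e$ tests each coordinate $i\le m$ once, with $\mu=0$, $\rho'=\rho$ and sign $\xi_{e,i}$.

The vector $y^e=\rho(\xi_{e,1},\dots,\xi_{e,m},0,\dots,0)$ has norm $\rho\sqrt m\le1/4$, and $(0,y^e)$ is a minimizer throughout epoch $e$. These minimizers have path length at most $2\rho\sqrt m(E-1)\le V$. At the point $(\frac12,0)$, every test has value $\rho/2-2\epsilon<-\epsilon$, so Assumption 1 holds. The number of tests is
$$mE\ge\frac{\sqrt m\,V}{2\rho}=\frac{\sqrt m\,UV}{256}.$$

Applying Step 1 to the longer of the two sequences proves (16). □

**Corollary 1.** *Let $d\ge2$, $\epsilon\le1/8$ and $51\sqrt{T(1+V)}\le r\le T/256$. Consider the instances of Section II that satisfy Assumption 1, and the algorithms with expected regret at most $r$ against all feasible sequences of path length at most $V$. The smallest worst-case expected outage fit equals the right side of (16) up to absolute constant factors.*

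*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $A=r/6$ and $B=r/(3V)$, taking $B=\infty$ if $V=0$. Each of the three regret terms is at most $r/3$. Also $T/(\epsilon A)=6U$ and $T/(\epsilon B)=3UV$, and the outage fit never exceeds $MT$. □

An operator may instead fix an outage budget $\bar N\ge d\log(1+T/(d\epsilon^2))$, without knowing $V$. With $A=\sqrt T$ and $B=\sqrt d\,T/(\epsilon\bar N)$, Algorithm 1 has $O(\bar N)$ outage slots and
$$\mathrm{Reg}^T(u)\le19\sqrt{T(1+P(u))}+\frac{\sqrt d\,T\,P(u)}{\epsilon\bar N}\qquad\text{for every feasible }u.$$
The first term is the minimax rate of unconstrained OCO [13]. For the second, suppose that $\epsilon\le1/8$, $2\le d\le(256/\epsilon)^2$ and $\bar N<cT$. Then $U\ge\sqrt d$ throughout the range of Theorem 2. Any algorithm with at most $\bar N$ expected outage slots therefore has worst-case regret at least $\min\{T/256,\ c\sqrt d\,TV/(\epsilon\bar N)\}$ at path length $V$. In this range, one tuning is optimal up to constants for all path lengths at once.

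## VI. Conclusion

Under a Slater condition with known margin, and in the range of Corollary 1, we have determined the trade-off between dynamic regret and outage fit up to absolute constants. Outages have two sources: locating the feasible region, which is only logarithmically expensive in fixed dimension, and following it as it moves.

Algorithm 1 assumes exact integration and exact convex minimization, and we have not evaluated it numerically. Whether the same bounds can be reached in polynomial time, or without knowledge of $\epsilon$, is left open.

## References

[1] A. Chouayakh and A. Destounis, "Towards no regret with no service outages in online resource allocation for edge computing."

[2] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *NeurIPS*, 2024.

[3] A. Sinha and R. Vaze, "Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints," in *NeurIPS*, 2025.

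[4] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[5] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

[6] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[7] S. Hutchinson and M. Alizadeh, "Constrained online convex optimization with Polyak feasibility steps," arXiv:2502.13112, 2025.

[8] B. Hamoud, I. Usmanova, and K. Y. Levy, "Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints," arXiv:2505.00398, 2025.

[9] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *COLT*, 2011.

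[10] S. Gollapudi *et al.*, "Contextual recommendations and low-regret cutting-plane algorithms," arXiv:2106.04819, 2021.

[11] E. Hazan, W. Hu, Y. Li, and Z. Li, "Online improper learning with an approximation oracle," arXiv:1804.07837, 2018.

[12] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, pp. 151–178, 1998.

[13] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *NeurIPS*, 2018.

[14] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *COLT*, 2013.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.
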